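\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Broadcast-Only Coverage Control under Unbounded Delays and Fair Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the deployment of mobile agents that can only broadcast, with no request or acknowledgment messages. The existing convergence result for this problem needs every broadcast to arrive instantly. We give an event-triggered algorithm that tolerates unbounded delays, reordering, and any pattern of losses in which a packet repeated forever eventually arrives. The agents start at distinct points of a convex polytope, and they know their own initial Voronoi cells and a density of full support. They need no identifiers, common clock or knowledge of the team size. The coverage cost never increases, and the agents converge to the set of centroidal Voronoi configurations along paths that do not depend on the channel. For analytic densities they converge to a single configuration. For any prescribed $\kappa>2$, every broadcast radius is at most $\kappa$ times the radius of the sender's true Voronoi cell. The constant $2$ is sharp: for each $\kappa<2$ there is a rectangle on which no deterministic algorithm that is unaware of the team size achieves both descent and convergence, even over a perfect channel.
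\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} sensor networks are used to monitor regions in which sensors cannot be placed by hand. The sensors, which we call agents, must then spread out on their own, and the standard method is for each one to approach the centroid of its Voronoi cell. A cell depends on the positions of other agents, and these positions travel over a shared wireless medium.

Ajina, Tabatabai and Nowzari~\cite{ATN} proposed to relieve this medium by letting agents only push information, at times and over distances of their own choosing. Their main result~\cite[Sec.~VI]{ATN} is convergence to the set of centroidal Voronoi configurations. It assumes a perfect channel. In particular, an agent that hears nothing at the instant of its own broadcast concludes that it has no new neighbor~\cite[App.~D]{ATN}. Packet drops are left there as future work.

Once packets can be late or lost, silence carries no information. An agent then cannot tell whether it has heard from all of its neighbors, because it does not know who they are. We resolve this difficulty geometrically. Voronoi cells tile the environment, so if agents broadcast their cells, a missing agent shows up as a gap in the tiling.

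\paragraph*{Literature review}
Voronoi-based deployment goes back to~\cite{CMKB}. The asynchronous algorithms of that paper find neighbors by requests and responses, over a range equal to twice the radius of the cell. The self-triggered algorithm of~\cite{NC12} reduces the number of requests through guaranteed and dual-guaranteed cells, but needs them to be answered at once. The algorithm of~\cite{ATN}, which is the closest work to ours, removes the requests and broadcasts over twice the radius of the dual-guaranteed cell. Later triggered schemes treat unicycle dynamics~\cite{Zhou} and centrally scheduled predictive control~\cite{Zhu}, with reliable access to the positions involved.

Unreliable communication has been handled under other assumptions. Team-triggered coordination~\cite{NC16} allows random drops and bounded delays, using request and warning messages. The event-driven method of~\cite{ZC} allows bounded delays. Gossip coverage~\cite{BCF} allows sporadic contacts, but each contact is a two-way exchange in which both agents update their territories. The classical theory of iterations with unbounded delays~\cite{BT} relies on contraction or monotonicity properties that the coverage problem does not have in general. For static nodes, exact cells can be verified by routing probes~\cite{BD}. We know of no earlier coverage algorithm that is proved to converge under unbounded delays and losses using only local broadcasts.

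Several of our tools are borrowed. Advancing in rounds after hearing from one's neighbors is the idea of Awerbuch's synchronizer~\cite{Awerbuch}, which assumes a fixed graph with known neighbors. Retransmission over fair-lossy links is standard~\cite{CGR}. Letting only locally best agents move is the maximum-gain rule of~\cite{MPT}. Stability of Voronoi cells under perturbation is studied in~\cite{Reem}, and relaxed Delaunay adjacency in~\cite{BS}. For the centralized Lloyd iteration, nondegeneracy is proved in~\cite{EJR} and convergence to a single point in~\cite{PCP}. We obtain a single limit from the inequality established in~\cite{PCP} and the argument of~\cite{AMA}.

\paragraph*{Statement of contribution}
We design a new algorithm that achieves the conclusion of~\cite{ATN}, together with monotone descent of the cost, under unbounded delays and fair packet loss and in any dimension (Theorem~\ref{th:main}). As in~\cite{ATN}, agents know the density and their initial cells. We assume distinct initial positions and a density of full support, so that centroids are defined. The broadcast radius is at most $\kappa$ times the radius of the true cell, for any prescribed $\kappa>2$. The channel affects the timing of the motion but not the paths, and for globally subanalytic densities the paths have finite length. Theorem~\ref{th:lower} shows that no $\kappa<2$ suffices in all environments for deterministic descent algorithms that do not know the team size.

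There are two main new ingredients. The first is a local test that succeeds exactly when an agent has heard from all members of a symmetric neighbor set that it does not know beforehand. The second is a description of the true Voronoi cells at times when different agents are in different rounds.

\section{Preliminaries}
Let $Q\subset\real^d$ be a convex polytope with nonempty interior and diameter $D$. Let $\phi$ be a probability density on $Q$ of \emph{full support}, meaning that every ball centered in $Q$ has positive mass. The density need not be bounded or continuous. The mass and centroid of $A\subset Q$ are
\[
M_A=\int_A\phi(q)\,dq,\qquad C_A=\frac1{M_A}\int_A q\,\phi(q)\,dq .
\]
We write $\overline B(p,r)$ for a closed ball and $[p,q]$ for a segment.

\subsection{Voronoi partition}
For $P=(p_1,\dots,p_N)\in Q^N$, put $\rho(q)=\min_j\nm{q-p_j}$ and
\[
V_i=V_i(P)=\{q\in Q \mid \nm{q-p_i}=\rho(q)\}.
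\]
The function $\rho$ is $1$-Lipschitz, and $V_i$ is convex and contains $p_i$. Agents $i\ne j$ are \emph{Voronoi neighbors} if $V_i\cap V_j\neq\emptyset$. We call $P$ a \emph{configuration} if its entries are distinct, and a configuration is \emph{centroidal} if $p_i=C_{V_i}$ for all $i$. For $N\ge2$ define
\[
R_i=\max_{q\in V_i}\nm{q-p_i},\qquad \sigma_i=\min_{j\ne i}\nm{p_i-p_j},
\]
and $\sigma(P)=\min_i\sigma_i$. We call $R_i=R_i(P)$ the \emph{radius} of the cell. Every configuration has the following elementary properties.
\begin{itemize}
\item[(V1)] If $x\in Q\setminus V_i$, the last point of $[p_i,x]$ in $V_i$ lies in some $V_j$ with $j\ne i$, and $x$ is strictly closer to $p_j$ than to $p_i$. Hence $V_i$ can be computed from any set of agents that contains the Voronoi neighbors of $i$.
\item[(V2)] $V_i\supset Q\cap\overline B(p_i,\sigma_i/2)$. Hence $V_i$ has nonempty interior and positive mass, an agent nearest to $i$ is a Voronoi neighbor of $i$, and $\sigma_i\le2R_i$.
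\item[(V3)] The graph of Voronoi neighbors is connected.
\end{itemize}

\subsection{Space partition with uncertain information}
Fix $\theta\in(0,1/14]$. The \emph{core} and the \emph{envelope} of agent $i$ in a configuration $P$ are
\begin{align*}
K_i&=p_i+(1-\theta)(V_i-p_i),\\
E_i&=Q\cap\big(p_i+(1+\theta)(V_i-p_i)\big).
\end{align*}
They take the place of the guaranteed and dual-guaranteed cells of~\cite{NC12}. Define the step limit
\begin{equation}\label{eq:delta}
\delta_i=\frac{\theta\sigma_i^2}{8R_i}\le\frac{\theta\sigma_i}{4}\le\frac{\theta R_i}{2}.
\end{equation}
We call $P'\in Q^N$ \emph{admissible} for $P$ if $\nm{p_i'-p_i}\le\delta_i$ for all $i$. Then $P'$ is a configuration with $\sigma(P')\ge\sigma(P)/2$. Primes denote quantities computed from $P'$.

\begin{lemma}[Stability of Cells]\label{lm:stable}
If $P'$ is admissible for $P$, then $K_i\subset V_i'\subset E_i$ for every $i$.
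\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

The next lemma says that changes made in disjoint regions do not interact.

\begin{lemma}[Disjoint Relocations]\label{lm:disjoint}
Let $I,J$ be disjoint sets of agents. Let $X^I$, $X^J$ and $X^{IJ}$ arise from $X\in Q^N$ by relocating the agents of $I$, of $J$, and of both sets to prescribed points of $Q$. Suppose that $F,G$ are disjoint compact sets with
\begin{align*}
V_i(X)\cup V_i(X^I)&\subset F\quad(i\in I),\\
V_j(X)\cup V_j(X^J)&\subset G\quad(j\in J).
\end{align*}
Then the following hold.
\begin{itemize}
\item[(a)] For every agent $l$, the cell $V_l(X^{IJ})$ agrees with $V_l(X^J)$ outside $F$, and with $V_l(X^I)$ outside $G$.
\item[(b)] $V_i(X^{IJ})=V_i(X^I)$ for $i\in I$, and $V_j(X^{IJ})=V_j(X^J)$ for $j\in J$.
\item[(c)] If $X^I$ and $X^J$ are configurations, so is $X^{IJ}$.
\end{itemize}
\end{lemma}
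\begin{IEEEproof}
See Appendix~\ref{app:disjoint}.
\end{IEEEproof}

\subsection{Facility location}
The coverage cost is
\[
\HH(P)=\int_Q\min_i\nm{q-p_i}^2\phi(q)\,dq .
\]
Bisectors have zero mass, so by dominated convergence $\HH$ is continuously differentiable near every configuration, with the well-known gradient~\cite{DFG,CMKB}
\begin{equation}\label{eq:grad}
\nabla_i\HH(P)=2\int_{V_i}(p_i-q)\phi(q)\,dq=2M_{V_i}(p_i-C_{V_i}).
\end{equation}
We put $g_i=M_{V_i}\nm{C_{V_i}-p_i}$ and $\gamma(P)=\max_ig_i$. The function $\gamma$ is continuous on configurations and vanishes exactly at the centroidal ones.

We use one further known result~\cite[Lemma~3.6]{PCP}. Suppose that $\phi$ is globally subanalytic, as is the case when it is analytic on a neighborhood of $Q$. Then for each configuration $P^*$ there are a neighborhood $U$, a number $\bar\eta>0$ and a continuous concave function $\Psi$ on $[0,\bar\eta)$, with $\Psi(0)=0$ and with a continuous positive derivative on $(0,\bar\eta)$, such that
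\begin{equation}\label{eq:KL}
\Psi'\big(\HH(P)-\HH(P^*)\big)\,\nm{\nabla\HH(P)}\ge1
\end{equation}
whenever $P\in U$ and $0<\HH(P)-\HH(P^*)<\bar\eta$.

\section{Problem Statement}
The agents move in $Q$ according to
\[
\dot p_i=u_i,\qquad\nm{u_i}\le s_{\max}.
\]
They cannot sense one another.

\begin{assumption}\label{as:init}
There are $N\ge2$ agents with distinct initial positions. Each agent knows $Q$, $\phi$, its own position and its own initial cell $V_i(P(0))$.
\end{assumption}

The agents have no identifiers and do not know $N$; indices serve only the analysis. When agent $j$ broadcasts a packet at time $t$ with radius $r$, agent $i$ is \emph{in range} if $\nm{p_i(t)-p_j(t)}\le r$. Packets may be delayed without bound, duplicated or reordered, but they are not altered or invented. We consider two types of channel.
\begin{itemize}
\item On a \emph{lossless} channel, every packet eventually reaches every agent that was in range.
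\item On a \emph{fair-lossy} channel, a packet that is broadcast infinitely many times with agent $i$ in range reaches $i$ at least once. Nothing else is guaranteed.
\end{itemize}
The second type allows adversarial bursts of losses of any finite length. The channel of~\cite{ATN} is the lossless one with zero delay.

\begin{problem}\label{prob}
Given $\kappa>0$, find a motion and broadcasting strategy under which
\begin{itemize}
\item[(P1)] $\HH(P(t))$ is nonincreasing;
\item[(P2)] a broadcast by agent $i$ at time $t$ has radius at most $\kappa R_i(P(t))$;
\item[(P3)] $P(t)$ converges to the set of centroidal configurations.
\end{itemize}
\end{problem}

All three requirements refer to the true positions $P(t)$, which no agent knows.

\section{Event-Trigger Algorithm Design}
We define a reference sequence of configurations $P^0=P(0),P^1,P^2,\dots$ that the agents follow at their own pace. In its \emph{round} $k$, agent $i$ travels along the segment $[p_i^k,p_i^{k+1}]$, which may be a single point. A superscript $k$ denotes a quantity computed from $P^k$.

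\subsection{Information Required}
\begin{definition}[Near Neighbors]\label{def:near}
In a configuration $P$, agent $j$ is a \emph{near neighbor} of agent $i$ if there are $x\in V_i$ and $y\in V_j$ with
\begin{equation}\label{eq:near}
\nm{x-y}\le2\theta\big(\nm{x-p_i}+\nm{y-p_j}\big).
\end{equation}
The set of near neighbors of $i$, which includes $i$, is $\WW_i$.
\end{definition}

This relation is symmetric and depends only on $(p_i,V_i)$ and $(p_j,V_j)$.

\begin{lemma}[Near Neighbor Properties]\label{lm:near}
Let $P'$ be admissible for $P$.
\begin{itemize}
\item[(a)] If $E_i\cap E_j\ne\emptyset$, then $j\in\WW_i$. In particular, $\WW_i$ contains the Voronoi neighbors of $i$ in both $P$ and $P'$.
\item[(b)] If $j\in\WW_i$, then $\WW_i'\cap\WW_j'\neq\emptyset$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:near}.
\end{IEEEproof}

By part (a), the near neighbors supply all the information needed for one round. By part (b), two agents that cease to be near neighbors are still linked through a third one. This will keep either of them from running ahead while the other is missing its packet.

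\subsection{Motion Control Law}
Agent $i$ is \emph{selected} in $P$ if $g_i>0$ and $(g_i,p_i)$ is lexicographically larger than $(g_j,p_j)$ for every $j\in\WW_i\setminus\{i\}$. Two selected agents are never near neighbors, so their envelopes are disjoint. A selected agent has the direction, step length and target
\begin{gather*}
\nu_i=\frac{C_{V_i}-p_i}{\nm{C_{V_i}-p_i}},\qquad
\ell_i=\min\Big\{\delta_i,\frac{g_i}{M_{E_i}}\Big\},\\
z_i=p_i+\ell_i\nu_i .
\end{gather*}
Since $M_{E_i}\ge M_{V_i}$, the target lies on $[p_i,C_{V_i}]$.

The step limit~\eqref{eq:delta} becomes small when agents are close together, so we add a safeguard. Fix $\zeta_0>0$ and let $\zeta_k=\zeta_0/\sqrt{k+1}$. Agent $i$ \emph{moves} in round $k$ if it is selected in $P^k$ and
\begin{equation}\label{eq:guard}
\nm{z_i^k-p_j^k}\ge\min\{\sigma_i^k,\zeta_k\}\quad\text{for all }j\in\WW_i^k\setminus\{i\}.
\end{equation}
The reference sequence is given by
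\begin{equation}\label{eq:ref}
p_i^{k+1}=\begin{cases}z_i^k&\text{if $i$ moves in round $k$},\\ p_i^k&\text{otherwise}.\end{cases}
\end{equation}
Thus $P^{k+1}$ is admissible for $P^k$. An agent applies $u_i=s_{\max}\nu_i^k$ while it travels, and $u_i=0$ at all other times.

\begin{lemma}[Descent]\label{lm:descent}
Let $Y$ arise from $P$ by placing each selected agent $j$ anywhere on $[p_j,z_j]$. If $i$ is selected and $y_i=p_i+s\nu_i$, then
\[
\langle\nabla_i\HH(Y),\nu_i\rangle\le-2(g_i-sM_{E_i})\le0 .
\]
Moreover, $\HH(P^k)-\HH(P^{k+1})\ge\sum_i g_i^k\ell_i^k$, where the sum is over the agents that move in round $k$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

\begin{proposition}\label{pr:ref}
Let $\gamma_k=\gamma(P^k)$. There are $k_0$ and $\sigma_*,\mu_*>0$ such that, for all $k\ge k_0$ and all $i$, we have $\sigma(P^k)\ge\sigma_*$ and
\begin{gather}
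\HH(P^k)-\HH(P^{k+1})\ge\gamma_k^2,\label{eq:gain}\\
\nm{p_i^{k+1}-p_i^k}\le\nm{C_{V_i^k}-p_i^k}\le\gamma_k/\mu_*.\label{eq:step}
\end{gather}
In particular, $\sum_k\gamma_k^2<\infty$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ref}.
\end{IEEEproof}

\subsection{Decision Control Law}
To apply~\eqref{eq:ref}, agent $i$ must be sure that it has heard from every near neighbor. Suppose that it holds the pairs $(p_j,V_j)$ for the agents of a set $J$ containing $i$. From these pairs alone it can form the sets
\begin{align*}
U_J&=\text{closure of }Q\setminus\textstyle\bigcup_{j\in J}V_j,\\
Z_J&=\textstyle\bigcup_{j\in J}\{y\in V_j\mid\text{\eqref{eq:near} holds for some }x\in V_i\}.
\end{align*}
The first is the gap in the tiling, and the second is the part of the known cells that lies close to $V_i$. The triggering condition is
\begin{equation}\label{eq:test}
Z_J\cap U_J=\emptyset .
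\end{equation}

\begin{proposition}[Completeness Test]\label{pr:test}
Condition~\eqref{eq:test} holds if and only if $\WW_i\subset J$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:test}.
\end{IEEEproof}

\subsection{Broadcasting Range}
Agent $i$ uses the radius
\begin{equation}\label{eq:range}
r_i=\frac{2R_i}{1-7\theta},
\end{equation}
which depends only on its own cell. This radius reaches the near neighbors of the current round and those of the previous round, in the following sense.

\begin{lemma}[Sufficient Range]\label{lm:range}
Let $P'$ be admissible for $P$, and let $j\in\WW_i\setminus\{i\}$. Then
\[
\nm{p_i'-p_j'}\le r_j\qquad\text{and}\qquad\nm{p_i'-p_j'}+\delta_j'\le r_j'.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:near}.
\end{IEEEproof}

\section{Event-Triggered Broadcasting Algorithm}
Algorithm~\ref{alg} puts these components together. In each round an agent announces its cell, waits for the completeness test, travels, and announces its new position. It then collects the new positions of its near neighbors and updates its cell.

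\begin{algorithm}[htb]
{\footnotesize Agent $i$ sets $p_i^{-1}=p_i^0=p_i(0)$. For $k=0,1,2,\dots$ it performs:
\begin{algorithmic}[1]
\STATE broadcast $(k,p_i^{k-1},p_i^k,V_i^k)$ with radius $r_i^k$
\STATE wait until the stored cells of round $k$ satisfy \eqref{eq:test}
\STATE compute $\WW_i^k$, compute $p_i^{k+1}$ by \eqref{eq:ref}, and travel there
\STATE broadcast $(k,p_i^{k-1},p_i^k,V_i^k,p_i^{k+1})$ with radius $r_i^k$
\STATE wait until $p_j^{k+1}$ is known for all $j\in\WW_i^k$
\STATE compute $V_i^{k+1}$ from these positions
\end{algorithmic}
On a fair-lossy channel, the agent also repeats its latest packet, with the same radius, until it issues a new one.}
\caption{Broadcasting with a completeness test}\label{alg}
\end{algorithm}

An agent stores the packets that it receives and may discard those of rounds earlier than its own. In line~5 it learns $p_j^{k+1}$ from the second packet of round $k$ of agent $j$, or from either packet of round $k+1$. It recognizes the sender by the point $p_j^k$.

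The timing is almost arbitrary. We require that each enabled step is carried out within finite time. On a fair-lossy channel, an agent that issues no further packet must repeat its last one infinitely often. Finally, agent $i$ leaves at least some time $\tau_i>0$, of its own choice, between broadcasts, which excludes Zeno behavior.

\begin{remark}
A packet describes only its sender and has no addressee. As in any synchronizer, its round number reveals that the sender has completed the earlier rounds. Packets are never requested, relayed or individually confirmed.
\end{remark}

Let $a_i^k$, $b_i^k$ and $c_i^k$ be the times at which agent $i$ completes lines 1, 2 and 4 of round $k$, with the value $\infty$ if it never does.

\begin{proposition}[Correctness and Progress]\label{pr:live}
Under Assumption~\ref{as:init}, on a channel of either type, the agents compute exactly the positions and cells of the reference sequence. All the times $a_i^k\le b_i^k\le c_i^k\le a_i^{k+1}$ are finite, and
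\begin{align}
a_j^k\le b_i^k,\quad c_j^k\le a_i^{k+1}&\qquad\text{for }j\in\WW_i^k,\label{eq:order}\\
a_j^k\le a_i^{k+N-1}&\qquad\text{for all }i,j.\label{eq:lag}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:live}.
\end{IEEEproof}

The true positions $P(t)$ may mix many different rounds, so (P1) and (P2) do not follow from properties of the reference sequence alone. Fix a time $t$. Say that round $k$ of agent $j$ is \emph{started} if $b_j^k\le t$, and \emph{finished} if $c_j^k\le t$. Define $Y^k$ by
\[
y_j^k=\begin{cases}p_j^k&\text{if round $k$ of $j$ is not started},\\
p_j^{k+1}&\text{if it is finished},\\
p_j(t)&\text{otherwise}.\end{cases}
\]
Then $Y^k$ is admissible for $P^k$ and has the form considered in Lemma~\ref{lm:descent}.

\begin{proposition}[True Cells]\label{pr:true}
The entries of $P(t)$ are distinct. Let $m$ be the first unfinished round of agent $i$ at time $t$.
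\begin{itemize}
\item[(a)] If this round is started or $m=0$, then $V_i(P(t))=V_i(Y^m)$.
\item[(b)] Otherwise, $V_i(P(t))\supset V_i(Y^{m-1})\cap V_i(Y^m)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:true}.
\end{IEEEproof}

\section{Convergence Analysis}
We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\phi$ have full support in the convex polytope $Q$, and let Assumption~\ref{as:init} hold. Given $\kappa>2$, run Algorithm~\ref{alg} with $\theta=(1-2/\kappa)/14$ on any lossless or fair-lossy channel. Then every execution has the following properties.
\begin{itemize}
\item[(i)] No two agents ever coincide, and $\HH(P(t))$ is nonincreasing.
\item[(ii)] A broadcast by agent $i$ at time $t$ has radius at most $\kappa R_i(P(t))$.
\item[(iii)] $P(t)$ converges to the set of centroidal Voronoi configurations.
\item[(iv)] Agent $i$ traces the polygonal path $p_i^0,p_i^1,\dots$, which does not depend on the channel or the timing, and
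\[
\textstyle\sum_k\max_i\nm{p_i^k-C_{V_i^k}}^2<\infty .
\]
On a lossless channel each agent broadcasts twice per round.
\item[(v)] If $\phi$ is also globally subanalytic, the paths have finite length and $P(t)$ converges to a single centroidal configuration, the same for all executions from $P(0)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) The positions are distinct by Proposition~\ref{pr:true}, so the chain rule applies to the Lipschitz function $\HH(P(t))$ at almost every $t$. An agent $i$ that is traveling at time $t$ has a started and unfinished round $k$, and its velocity is $s_{\max}\nu_i^k$. By Proposition~\ref{pr:true}(a), it has the same position and the same cell in $P(t)$ as in $Y^k$. Hence~\eqref{eq:grad} and Lemma~\ref{lm:descent} give
\[
\langle\nabla_i\HH(P(t)),\dot p_i\rangle=s_{\max}\langle\nabla_i\HH(Y^k),\nu_i^k\rangle\le0 .
\]
Summing over the traveling agents proves (i).

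(ii) Let agent $i$ broadcast a packet of round $k$ at time $t$, and let $m$ be its first unfinished round. Either $m=k$, or $m=k+1$ and round $m$ is not started. We claim that
\begin{equation}\label{eq:trueR}
R_i(P(t))\ge(1-4\theta)R_i^k .
\end{equation}
In case (a) of Proposition~\ref{pr:true} we have $m=k$, and $V_i(P(t))\supset K_i^k$ by Lemma~\ref{lm:stable}. Thus $R_i(P(t))\ge(1-\theta)R_i^k-\delta_i^k$, which gives~\eqref{eq:trueR} by~\eqref{eq:delta}.

In case (b) the agent is at $p_i^m=y_i^{m-1}$. Choose $x\in K_i^{m-1}$ at distance $(1-\theta)R_i^{m-1}$ from $p_i^{m-1}$. By Lemma~\ref{lm:stable}, $x$ lies in both $V_i(Y^{m-1})$ and $V_i^m$. The point $p_i^m+(1-\theta)(x-p_i^m)$ therefore lies in $V_i(Y^{m-1})$, by convexity, and in $K_i^m\subset V_i(Y^m)$. So it lies in $V_i(P(t))$, and
\[
R_i(P(t))\ge(1-\theta)(1-\tfrac32\theta)R_i^{m-1}.
\]
Lemma~\ref{lm:stable} and~\eqref{eq:delta} also give $R_i^m\le(1+\frac32\theta)R_i^{m-1}$. Since $k\in\{m-1,m\}$, the claim follows. By~\eqref{eq:range} and~\eqref{eq:trueR},
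\[
r_i^k\le\frac{2R_i(P(t))}{1-11\theta}\le\kappa R_i(P(t)).
\]

(iii) By Proposition~\ref{pr:ref}, every accumulation point of $(P^k)$ has $\sigma\ge\sigma_*$ and $\gamma=0$, so it is centroidal. By compactness, $P^k$ converges to the centroidal set. For large $t$, let $k(t)$ be the largest $k$ such that $a_j^k\le t$ for all $j$. Proposition~\ref{pr:live} shows that $k(t)\to\infty$ and, by~\eqref{eq:lag}, that $a_i^{k(t)+N}>t$ for all $i$. Hence, by~\eqref{eq:step},
\[
\nm{p_i(t)-p_i^{k(t)}}\le\frac1{\mu_*}\sum_{k=k(t)}^{k(t)+N-1}\gamma_k\longrightarrow0 .
\]

(iv) This follows from Propositions~\ref{pr:ref} and~\ref{pr:live}.

(v) We follow the argument of~\cite{AMA}. Let $P^*$ be an accumulation point of $(P^k)$. The numbers $\eta_k=\HH(P^k)-\HH(P^*)$ decrease to $0$. If $\eta_k=0$ for some $k\ge k_0$, the sequence is constant from then on, by~\eqref{eq:gain} and~\eqref{eq:step}. Otherwise, take $U$ and $\Psi$ from~\eqref{eq:KL} and note that $\nm{\nabla\HH(P^k)}\le2\sqrt N\gamma_k$. For large $k$ with $P^k\in U$, concavity gives
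\begin{align*}
\Psi(\eta_k)-\Psi(\eta_{k+1})&\ge\Psi'(\eta_k)\gamma_k^2\ge\frac{\gamma_k}{2\sqrt N}\\
&\ge\frac{\mu_*}{2N}\nm{P^{k+1}-P^k}.
\end{align*}
Choose a large $k_1$ such that $U$ contains the closed ball of radius $2N\Psi(\eta_{k_1})/\mu_*$ around $P^{k_1}$. Summing the last inequality shows, by induction, that the sequence never leaves this ball and that its remaining length is at most the radius. Hence the paths have finite length and $P(t)\to P^*$.
\end{IEEEproof}

\begin{remark}[Number of Broadcasts]
By (iv), only $O(\varepsilon^{-2})$ of the configurations $P^k$ have an agent farther than $\varepsilon$ from its centroid. The constant depends on $Q$, $\phi$, $\theta$, $\zeta_0$ and $P(0)$, but not on the channel. Suppose further that $P^k\to P^*$ and that $\HH$ is $C^2$ near $P^*$ with a nonsingular Hessian at $P^*$. Then $\eta_k=O(\gamma_k^2)$, so~\eqref{eq:gain} and~\eqref{eq:step} make $\eta_k$ and the step lengths decay geometrically. On a lossless channel, each agent then stays within $\varepsilon$ of its final position after $O(\log(1/\varepsilon))$ of its own broadcasts, whatever the delays.
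\end{remark}

\begin{remark}[Varying Speeds]
The proof uses only that an agent traverses its segment without reversing, at bounded speed and in finite time. Theorem~\ref{th:main} therefore also holds for varying speeds that are unknown to the other agents.
\end{remark}

\section{Sharpness of the Broadcasting Range}
We now show that the constant $2$ cannot be lowered, even for much more capable agents. In this section, packets have arbitrary content and reach exactly the agents in range, instantly. An \emph{algorithm} is any deterministic rule by which an agent acts on the basis of $Q$, $\phi$, the time, its identifier and position, the identifiers and initial positions of its initial Voronoi neighbors, and the packets received. The rule is not given $N$.

\begin{theorem}\label{th:lower}
For every $\kappa<2$ there is a rectangle $Q\subset\real^2$, with uniform density, on which no algorithm satisfies (P1)--(P3) for all $N\ge2$ and all initial configurations.
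\end{theorem}

\begin{IEEEproof}
We construct two executions that the leftmost agent cannot distinguish. Fix an integer $n\ge5$ with
\begin{equation}\label{eq:n}
\kappa(1+5/n)<2(1-4/n).
\end{equation}
Let $Q=[0,2n]\times[-w,w]$, where $w>0$ satisfies $8nw^2\le n^{-2}$ and will be taken small in terms of $n$. Suppose that an algorithm satisfies (P1)--(P3).

For agents with abscissas $x_1\le\dots\le x_N$, put $h_1=x_1$, $h_{2N}=2n-x_N$, and $h_{2i}=h_{2i+1}=(x_{i+1}-x_i)/2$ for $1\le i<N$. These $2N$ numbers have mean $\bar h=n/N$. The one-dimensional cost $L=\int_0^{2n}\min_i(x-x_i)^2dx$ satisfies
\[
3L=\sum_lh_l^3=2N\bar h^3+\Delta,\quad\Delta=\sum_l(h_l-\bar h)^2(h_l+2\bar h).
\]
Also $L\le2n\HH\le L+8nw^2$. Thus (P1) gives, for all $l$ and $t$,
\begin{equation}\label{eq:conf}
2\bar h\,(h_l(t)-\bar h)^2\le\Delta(t)\le\Delta(0)+24nw^2 .
\end{equation}

In both executions the agents start on the horizontal axis and are numbered from left to right. In the first, $N=n$ and $h_l(0)=1$ for all $l$. Then $\Delta(0)=0$, and
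\begin{equation}\label{eq:first}
|h_l(t)-1|\le w\sqrt{12n}\le4/n .
\end{equation}
In the second, $N=n+1$ and $h_1(0)=h_2(0)=h_3(0)=1$, while all other $h_l(0)$ equal $(2n-3)/(2n-1)$. Here
\[
\sum_l(h_l(0)-\bar h)^2=\frac{3+9/(2n-1)}{(n+1)^2}\le\frac4{n^2},
\]
so $\Delta(0)\le12/n^2$. As $\bar h\ge5/6$, \eqref{eq:conf} yields $|h_l(t)-\bar h|\le3/n$, and again $|h_l(t)-1|\le4/n$.

In both executions, therefore, the agents keep their order and stay at least $2(1-4/n)$ apart, while $R_i\le\max_lh_l+2w\le1+5/n$. By (P2) and~\eqref{eq:n}, no agent ever hears another. Agent~1 starts at $(1,0)$ with its only neighbor at $(3,0)$ in both cases, so it follows the same trajectory in both. By~\eqref{eq:first}, the bound $|h_1(t)-1|\le w\sqrt{12n}$ holds in the second execution too.

Consider an accumulation point of the second execution. It obeys the same bounds, and it is centroidal by (P3). Its abscissas differ by at least $2/5$, so within $Q$ the bisector of agents $i$ and $j$ stays within $10w^2$ of the vertical line at $(x_i+x_j)/2$. The centroid of $V_i$ thus has abscissa $x_i+(h_{2i}-h_{2i-1})/2+O(w^2)$, with constants depending only on $n$. It follows that $h_{2i}=h_{2i-1}+O(w^2)$ for all $i$. Since $h_{2i}=h_{2i+1}$, we obtain $h_1=n/(n+1)+O(w^2)$. For small $w$ this contradicts $|h_1-1|\le w\sqrt{12n}$.
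\end{IEEEproof}

\begin{remark}[Initial Information]
Some initial knowledge is also necessary under unbounded delays. Suppose that anonymous agents know only $Q$, $\phi$ and their own positions, and that the rule must also work for $N=1$. By (P3), an agent that hears nothing approaches $C_Q$. Start two agents at a minimizer of $\HH$, where the cost is below $\HH(C_Q,C_Q)$, and delay all packets until both are close to $C_Q$. Then (P1) fails.
\end{remark}

\section{Conclusion and Future Work}
For agents that know their initial cells and a density of full support, local broadcasts suffice for monotone convergence to the centroidal set under unbounded delays and fair losses. Every range factor above $2$ is enough. No factor below $2$ is enough in all environments for deterministic agents that do not know the team size. We have not decided the case $\kappa=2$.

This robustness has costs. A packet carries a whole cell, the steps are short, and an agent that fails permanently eventually stops the team. The analysis assumes exact computation, and we make no numerical comparison with~\cite{ATN} on a perfect channel. Longer steps, quantized packets and agent failures are natural subjects for further work.

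\appendices

\section{Proof of Lemma~\ref{lm:stable}}\label{app:stable}
\begin{IEEEproof}
For $j\ne i$ put $e=\nm{p_i-p_j}$ and $f(y)=\nm{y-p_i}^2-\nm{y-p_j}^2$. Let $\tilde f$ be the same function for $P'$. Both are affine, $f(p_i)=-e^2$, and $\tilde f(p_i)<0$ because $\delta_i+\delta_j<e$. By~\eqref{eq:delta}, $\delta_lR_l\le\theta e^2/8$ and $\delta_l\le\theta e/4$ for $l\in\{i,j\}$. Hence, if $\nm{y-p_l}\le(1+\theta)R_l$ for both $l\in\{i,j\}$, then
\begin{align}
|\tilde f(y)-f(y)|&\le\sum_{l\in\{i,j\}}\big(2\delta_l\nm{y-p_l}+\delta_l^2\big)\nonumber\\
&\le\theta e^2\Big(\frac{1+\theta}2+\frac\theta8\Big)<\theta e^2.\label{eq:pert}
\end{align}

Let $x\in Q\setminus E_i$. By (V1), the last point $v$ of $[p_i,x]$ in $V_i$ lies in some $V_j$ with $j\ne i$. The point $y=v+\theta(v-p_i)$ lies on $[p_i,x]$ because $x\notin E_i$, and $f(y)=\theta e^2$ because $f(v)=0$. Since $\nm{v-p_i}=\nm{v-p_j}\le\min\{R_i,R_j\}$, the bound~\eqref{eq:pert} applies and gives $\tilde f(y)>0$. As $\tilde f$ is affine and $\tilde f(p_i)<0$, we get $\tilde f(x)>0$. Thus $x\notin V_i'$, which proves $V_i'\subset E_i$ for every $i$.

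Now let $x\in K_i$, and suppose that $x\in V_j'$ with $j\ne i$. Then $x\in E_j$, so~\eqref{eq:pert} applies at $x$. Since $f\le0$ on $V_i$, we have $f(x)\le-\theta e^2$. Hence $\tilde f(x)<0$, which contradicts $x\in V_j'$. Therefore $x\in V_i'$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:disjoint}}\label{app:disjoint}
\begin{IEEEproof}
Let $q\in Q\setminus(F\cup G)$, and let $l$ be an agent nearest to $q$ in $X$. Then $l\notin I\cup J$, and the old positions of the agents of $I\cup J$ are strictly farther from $q$ than $x_l$ is. No agent of $I$ is nearest to $q$ in $X^I$, so their new positions are also strictly farther than $x_l$. The same holds for $J$.

Hence, in all four tuples, the cells of the agents of $I\cup J$ lie in $F\cup G$. Each cell is connected and contains its generator. The generators of $I$ lie in $F$ and those of $J$ lie in $G$. So, in all four tuples, the cells of $I$ lie in $F$ and the cells of $J$ lie in $G$.

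The tuples $X^{IJ}$ and $X^J$ differ only in the positions of $I$, and in neither is an agent of $I$ nearest to a point outside $F$. Their cells therefore agree outside $F$. Together with the symmetric statement, this proves (a). Part (b) follows because the cells of $I$ avoid $G$ and the cells of $J$ avoid $F$. For (c), the only pairs of positions in $X^{IJ}$ that occur in neither $X^I$ nor $X^J$ have one member in $F$ and the other in $G$.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lm:near} and~\ref{lm:range}}\label{app:near}
\begin{IEEEproof}[Proof of Lemma~\ref{lm:near}]
(a) A point of $E_i\cap E_j$ can be written as $x+\theta(x-p_i)=y+\theta(y-p_j)$ with $x\in V_i$ and $y\in V_j$. These points satisfy~\eqref{eq:near}. The second assertion follows from Lemma~\ref{lm:stable}.

(b) We may assume $j\ne i$. Take $x,y$ as in~\eqref{eq:near} and put $S=\rho(x)+\rho(y)$. Then $\nm{p_i-p_j}\le2S$, so $\delta_i+\delta_j\le\theta S$ by~\eqref{eq:delta}. By Lemma~\ref{lm:stable},
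\[
x'=x-\theta(x-p_i)\in V_i',\qquad y'=y-\theta(y-p_j)\in V_j'.
\]
We have $\nm{x'-y'}\le3\theta S$ and
\[
S':=\rho'(x')+\rho'(y')\ge(1-\theta)S-\delta_i-\delta_j\ge(1-2\theta)S .
\]
Therefore
\begin{equation}\label{eq:beta}
\nm{x'-y'}\le\frac{3\theta}{1-2\theta}\,S'.
\end{equation}
Let $\xi$ be the midpoint of $[x',y']$, and let $h=\nm{x'-y'}/2$. Since $\theta\le1/14$, we have $3(1+2\theta)\le4(1-2\theta)$, and~\eqref{eq:beta} gives $h\le2\theta(S'-h)$. As $\rho'$ is $1$-Lipschitz, both $\rho'(x')+\rho'(\xi)$ and $\rho'(y')+\rho'(\xi)$ are at least $S'-h$. Thus any agent $l$ with $\xi\in V_l'$ belongs to $\WW_i'\cap\WW_j'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:range}]
In any configuration, let $x\in V_i$ and $y\in V_j$ satisfy $\nm{x-y}\le\beta S$, where $S=\rho(x)+\rho(y)$ and $\beta<1$. Then $S\le2\rho(y)+\beta S$, so
\[
\nm{p_i-p_j}\le(1+\beta)S\le2R_j\frac{1+\beta}{1-\beta}.
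\]
Using this in $P$ with $\beta=2\theta$, together with~\eqref{eq:delta}, gives
\[
\nm{p_i'-p_j'}\le\Big(1+\frac\theta2\Big)\,2R_j\,\frac{1+2\theta}{1-2\theta}\le r_j .
\]
Using it in $P'$ with~\eqref{eq:beta} gives
\[
\nm{p_i'-p_j'}+\delta_j'\le\Big(1+\frac\theta4\Big)\,2R_j'\,\frac{1+\theta}{1-5\theta}\le r_j',
\]
as required.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:descent}}\label{app:descent}
\begin{IEEEproof}
Apply Lemma~\ref{lm:disjoint} to $P$ with $I=\{i\}$ and $F=E_i$, taking for $J$ the other selected agents and for $G$ the union of their envelopes. Its hypotheses hold by Lemma~\ref{lm:stable}. It shows that $\tilde V=V_i(Y)$ is the cell that $i$ would have if it alone had moved.

Put $\psi(q)=\langle q-p_i,\nu_i\rangle-s/2$, so that
\[
\nm{q-y_i}^2-\nm{q-p_i}^2=-2s\psi(q).
\]
Then $\psi>0$ on $\tilde V\setminus V_i$ and $\psi<0$ on $V_i\setminus\tilde V$. Hence
\[
\int_{\tilde V}\psi\phi\,dq\ge\int_{V_i}\psi\phi\,dq=g_i-\tfrac s2M_{V_i}.
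\]
By~\eqref{eq:grad},
\begin{align*}
\langle\nabla_i\HH(Y),\nu_i\rangle&=2\int_{\tilde V}\big(\tfrac s2-\psi\big)\phi\,dq\\
&\le-2g_i+s(M_{\tilde V}+M_{V_i}).
\end{align*}
Both cells lie in $E_i$, and $s\le g_i/M_{E_i}$. This proves the first assertion. For the second, move the agents one at a time and integrate. Agent $i$ lowers the cost by at least $2g_i\ell_i-\ell_i^2M_{E_i}\ge g_i\ell_i$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:ref}}\label{app:ref}
\begin{IEEEproof}
\emph{Step 1: the centroid of a heavy cell is far from the bisectors.}
Since $\phi$ is integrable and $Q$ is bounded, for each $\mu>0$ there is $\omega(\mu)>0$ such that every slab of width $2\omega(\mu)$ has mass at most $\mu/2$. Let $\lambda_{ij}$ be the signed distance to the bisector of $p_i$ and $p_j$, positive at $p_i$. It is nonnegative on $V_i$. If $M_{V_i}\ge\mu$, at least half of the mass of $V_i$ lies where $\lambda_{ij}\ge2\omega(\mu)$. Therefore
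\begin{equation}\label{eq:slab}
M_{V_i}\ge\mu\ \Longrightarrow\ \lambda_{ij}(C_{V_i})\ge\omega(\mu)\quad\text{for all }j\ne i.
\end{equation}

\emph{Step 2: there are $\gamma_*,\sigma_*>0$ such that every configuration with $\gamma(P)\le\gamma_*$ has $\sigma(P)\ge\sigma_*$.}
Otherwise there is a convergent sequence of configurations along which $\gamma\to0$ and at least two agents tend to the same point $q$. The cells of all the agents that tend to $q$ eventually cover a fixed neighborhood of $q$ in $Q$. Along a subsequence, one of these agents, say $i$, has $M_{V_i}\ge\mu$ for a fixed $\mu>0$. If $j$ is another of them, then $\lambda_{ij}(p_i)\to0$, and~\eqref{eq:slab} gives $\liminf g_i\ge\mu\,\omega(\mu)>0$. This is a contradiction.

By compactness and full support, the sets $Q\cap\overline B(q,\sigma_*/2)$ with $q\in Q$ all have mass at least some $\mu_*>0$. By (V2), \eqref{eq:step} holds whenever $\gamma_k\le\gamma_*$.

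\emph{Step 3: $\liminf_k\gamma_k=0$.}
A closest pair of agents in $P^{k+1}$ are Voronoi neighbors there. By Lemma~\ref{lm:near}(a) they are near neighbors in $P^k$, so at most one of them moves in round $k$. By~\eqref{eq:guard}, $\sigma(P^{k+1})\ge\min\{\sigma(P^k),\zeta_k\}$. Hence $\sigma(P^k)\ge\min\{\sigma(P^0),\zeta_k\}$ for all $k$.

When $\gamma_k>0$, the agent with the lexicographically largest pair $(g_i^k,p_i^k)$ is selected. We call it the leader. If the leader moves, Lemma~\ref{lm:descent} and $M_{E_i}\le1$ give
\begin{equation}\label{eq:leader}
\HH(P^k)-\HH(P^{k+1})\ge\gamma_k\min\Big\{\frac{\theta\,\sigma(P^k)^2}{8D},\gamma_k\Big\}.
\end{equation}
Suppose that $\gamma_k\ge\varepsilon>0$ for all large $k$. Then the leader $i$ has $M_{V_i}\ge\varepsilon/D$. Put $\omega=\omega(\varepsilon/D)$, take $j\neq i$, and let $e=\nm{p_i-p_j}$. Since $z_i\in[p_i,C_{V_i}]$, \eqref{eq:slab} gives $\lambda_{ij}(z_i)\ge\min\{e/2,\omega\}$, while $\lambda_{ij}(p_j)=-e/2$. Thus $\nm{z_i-p_j}\ge\min\{\sigma_i,\omega\}$, and the leader moves as soon as $\zeta_k\le\omega$. Since $\sum_k\zeta_k^2=\infty$, the right-hand sides of~\eqref{eq:leader} have an infinite sum. This contradicts $\HH\ge0$.

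\emph{Step 4: conclusion.}
Let $k$ be so large that $\zeta_k\le\sigma_*/2$, and suppose that $0<\gamma_k\le\gamma_*$. The leader then moves, because $\nm{z_i-p_j}\ge\sigma_i-\delta_i\ge\sigma_*/2$. With $\delta_*=\theta\sigma_*^2/(8D)$, we obtain
\begin{equation}\label{eq:late}
\HH(P^k)-\HH(P^{k+1})\ge\gamma_k\min\{\delta_*,\gamma_k\},
\end{equation}
and this also holds when $\gamma_k=0$.

Whenever $\gamma_k\le\gamma_*$, both $P^k$ and $P^{k+1}$ lie in the compact set $\{\sigma\ge\sigma_*/2\}$, on which $\gamma$ is uniformly continuous. By~\eqref{eq:step}, there is $\varepsilon_0\in(0,\min\{\gamma_*,\delta_*\}]$ such that $\gamma_k\le\varepsilon_0$ implies $\gamma_{k+1}\le\gamma_*$. By~\eqref{eq:late}, only finitely many $k$ satisfy $\varepsilon_0<\gamma_k\le\gamma_*$. Together with Step~3, these two facts show that $\gamma_k\le\varepsilon_0$ for all large $k$. Step~2 and~\eqref{eq:late} now give all the assertions.
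\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:test}}\label{app:test}
\begin{IEEEproof}
Each cell is the closure of its interior, and this interior meets no other cell. Hence $U_J=\bigcup_{j\notin J}V_j$. Let $Z$ be the set of all $y\in Q$ such that
\[
\nm{x-y}-2\theta\rho(y)\le2\theta\rho(x)\quad\text{for some }x\in V_i .
\]
Then $Z$ meets $V_j$ if and only if $j\in\WW_i$, and $Z_J=Z\cap\bigcup_{j\in J}V_j$. Since $\rho$ is $1$-Lipschitz and $2\theta<1$, the left-hand side above decreases as $y$ moves straight toward $x$. So every point of $Z$ is joined within $Z$ to the convex set $V_i\subset Z$, and $Z$ is connected.

If $\WW_i\subset J$, then $Z\cap U_J=\emptyset$ and~\eqref{eq:test} holds. Conversely, suppose that~\eqref{eq:test} holds. Then $Z$ is the disjoint union of the relatively closed sets $Z_J$ and $Z\cap U_J$. The first contains $V_i$, so the second is empty. This means that $\WW_i\subset J$.
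\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:live}}\label{app:live}
\begin{IEEEproof}
\emph{Correctness.}
Suppose that all positions and cells of round $k$ that are ever announced are those of $P^k$. This is true for $k=0$. By Proposition~\ref{pr:test}, an agent $i$ that completes line~2 holds $(p_j^k,V_j^k)$ for all $j\in\WW_i^k$. It can identify $\WW_i^k$ by~\eqref{eq:near}, and it can compute $\sigma_i^k$ and each $g_j^k$. It therefore evaluates~\eqref{eq:ref} correctly. By (V1) and Lemma~\ref{lm:near}(a), line~6 yields $V_i^{k+1}$. This completes the induction, and lines 2 and 5 then imply~\eqref{eq:order}.

For~\eqref{eq:lag}, fix $j$ and $k$, and let $A_n=\{i\mid a_j^k\le a_i^{k+n}\}$. Then $j\in A_0$. By~\eqref{eq:order}, $A_{n+1}$ contains $A_n$ and all Voronoi neighbors in $P^{k+n}$ of its members. By (V3), $A_{N-1}$ contains every agent.

For progress we use the following consequence of Lemma~\ref{lm:range}.
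\begin{itemize}
\item[$(*)$] If $j\in\WW_i^k$ broadcasts a packet of round $k$ while $i$ and $j$ are both on their segments of round $k$, then $i$ is in range.
\end{itemize}

\emph{Progress on a lossless channel.}
Suppose that all $a_i^k$ are finite, as they are for $k=0$. If some $b_i^k$ is infinite, choose such an $i$ with the smallest $a_i^k$. This agent rests at $p_i^k$ from time $a_i^k$ on. Let $j\in\WW_i^k$. If $a_j^k\ge a_i^k$, the first packet of round $k$ of $j$ reaches $i$ by $(*)$. If $a_j^k<a_i^k$, then $b_j^k$ and $c_j^k$ are finite by the choice of $i$. Moreover $c_j^k\ge a_i^k$ by~\eqref{eq:order} and symmetry, so the second packet of $j$ reaches $i$. Both packets contain $(p_j^k,V_j^k)$. By Proposition~\ref{pr:test}, agent $i$ completes line~2, a contradiction. Thus all $b_i^k$ and $c_i^k$ are finite.

If $a_i^{k+1}$ were infinite, agent $i$ would be on its segment of round $k$ at all times $t\ge a_i^k$. Each $j\in\WW_i^k$ sends its second packet at the time $c_j^k\ge a_i^k$. By $(*)$, agent $i$ would complete line~5, again a contradiction. By induction, all the times are finite.

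\emph{Progress on a fair-lossy channel.}
Suppose that some time is infinite. By~\eqref{eq:lag}, every agent is then eventually blocked in line 2 or 5 of some round, where it rests and repeats its last packet forever. Let $i$ be an agent that is blocked at the earliest point of the program, in round $k$, and let $j\in\WW_i^k\setminus\{i\}$.

First let $i$ be blocked in line~2. Then $a_j^k<\infty$ by the choice of $i$, and $a_j^{k+1}\ge c_i^k=\infty$. The last packet of $j$ thus belongs to round $k$, and it reaches $i$ by $(*)$ and fairness. This holds for every such $j$, so $i$ completes line~2, a contradiction.

Now let $i$ be blocked in line~5. Then $c_j^k<\infty$ by the choice of $i$. Lemma~\ref{lm:near}(b) provides an agent $l\in\WW_i^{k+1}\cap\WW_j^{k+1}$, and~\eqref{eq:order} gives
\[
\infty=a_i^{k+1}\le b_l^{k+1}\le c_l^{k+1}\le a_j^{k+2}.
\]
The last packet of $j$ is therefore its second packet of round $k$ or a packet of round $k+1$. In both cases it contains $p_j^k$ and $p_j^{k+1}$. In the first case, $i$ is in range by $(*)$. In the second case, $i$ is at $p_i^{k+1}$ and $j$ is within $\delta_j^{k+1}$ of $p_j^{k+1}$, so $i$ is in range by the second inequality of Lemma~\ref{lm:range}. By fairness, $i$ completes line~5, a contradiction.
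\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:true}}\label{app:true}
\begin{IEEEproof}
\emph{Step 1: moves with overlapping envelopes occur in the order of their rounds.}
We claim that
\begin{equation}\label{eq:causal}
k<k'\ \text{ and }\ E_i^k\cap E_j^{k'}\ne\emptyset\quad\Longrightarrow\quad c_i^k\le b_j^{k'}.
\end{equation}
Take $q$ in the intersection. For $k<l\le k'$, let $o(l)$ be an agent with $q\in V_{o(l)}^l$. By Lemma~\ref{lm:stable}, $q$ lies in both $E_{o(l)}^{l-1}$ and $E_{o(l)}^l$. Lemma~\ref{lm:near}(a) gives $o(k+1)\in\WW_i^k$, $o(l+1)\in\WW_{o(l)}^l$ for $k<l<k'$, and $o(k')\in\WW_j^{k'}$. By~\eqref{eq:order} and symmetry,
\[
c_i^k\le a_{o(k+1)}^{k+1}\le\dots\le a_{o(k')}^{k'}\le b_j^{k'}.
\]

\emph{Step 2: building $P(t)$ one round at a time.}
Let $m_j$ be the first unfinished round of agent $j$ at time $t$. It exists because $\tau_j>0$. Define
\begin{align*}
I_k&=\{j\mid m_j<k\},\\
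J_k&=\{j\mid\text{round $k$ of $j$ is started}\},\\
F_k&=\bigcup_j\ \bigcup_{m_j\le l<k}E_j^l,\qquad G_k=\bigcup_{j\in J_k}E_j^k .
\end{align*}
The sets $I_k$ and $J_k$ are disjoint. The compact sets $F_k$ and $G_k$ are disjoint by~\eqref{eq:causal}.

Let $X^k$ arise from $P^k$ by relocating each $j\in I_k$ to $p_j(t)$. Then $X^0=P^0$, and $X^k=P(t)$ for large $k$. Relocating instead each $j\in J_k$ to $y_j^k$ turns $P^k$ into $Y^k$. Making both relocations gives $X^{k+1}$, since an agent outside $I_k\cup J_k$ has $m_j=k$ and $p_j(t)=p_j^k$.

We show by induction that $X^k$ is a configuration and that
\begin{equation}\label{eq:ind}
V_j(X^k)\subset F_k\quad\text{for all }j\in I_k .
\end{equation}
This is trivial for $k=0$. Assume it for $k$. By Lemma~\ref{lm:stable}, $V_j^k\subset E_j^{k-1}\subset F_k$ for $j\in I_k$, and $V_j^k\cup V_j(Y^k)\subset G_k$ for $j\in J_k$. So Lemma~\ref{lm:disjoint} applies, with the sets $I_k,J_k,F_k,G_k$, to
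\[
(X,X^I,X^J,X^{IJ})=(P^k,X^k,Y^k,X^{k+1}).
\]
By its part (c), $X^{k+1}$ is a configuration. By its part (a), $V_j(X^{k+1})\subset F_k\cup V_j(Y^k)\subset F_k\cup E_j^k$ for every $j$. For $j\in I_{k+1}$ the last set lies in $F_{k+1}$. This completes the induction, and so Lemma~\ref{lm:disjoint} applies at every level $k$.

\emph{Step 3: conclusion.}
Let $m=m_i$. For $k>m$ we have $i\in I_k$, so $V_i(X^{k+1})=V_i(X^k)$ by Lemma~\ref{lm:disjoint}(b). Hence $V_i(P(t))=V_i(X^{m+1})$. If $i\in J_m$, this cell equals $V_i(Y^m)$, again by Lemma~\ref{lm:disjoint}(b). If $m=0$, then $X^1=Y^0$. This proves (a).

In the remaining case $i\in J_{m-1}$, so $V_i(X^m)=V_i(Y^{m-1})$. By Lemma~\ref{lm:disjoint}(a), the cell $V_i(X^{m+1})$ agrees with $V_i(Y^{m-1})$ outside $G_m$ and with $V_i(Y^m)$ outside $F_m$. Every point lies outside at least one of $F_m$ and $G_m$, which proves (b).
\end{IEEEproof}

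\end{document}
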